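# GENERAL ITERATIVE ALGORITHMS DEGENERATE FOR TYPICAL NORMS ON SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** General iterative algorithms in smooth Banach spaces involve a linear operator that is strongly positive in the sense of Cai and Hu. We show that every separable real Banach space has a residual set of equivalent norms, all uniformly Gâteaux differentiable, for which such an operator must be a multiple of the identity. The algorithms then reduce to the ordinary viscosity method. If the space is also reflexive and of dimension at least three, then for these norms every nonexpansive self-mapping of the space other than the identity has its fixed points on a line. In the superreflexive case the norms are uniformly convex and uniformly smooth, and both conclusions hold on all closed subspaces (of dimension at least three, for the second). We give explicit norms of this kind on $\ell_2$, arbitrarily close to the usual one.

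*2020 Mathematics Subject Classification.* 47H09, 47H10, 46B03, 46B04.

*Key words and phrases.* Strongly positive operator, general iterative algorithm, fixed point set, typical norm, norm-one projection.

## 1. Introduction

All spaces are real, and an *operator* is a bounded linear mapping. Let $E$ be a smooth Banach space. For $x\in E$, let $J(x)$ be the unique element of $E^*$ with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. We write $Fix(T)$ for the fixed point set of a mapping $T$, and call $T$ *nonexpansive* if it is $1$-Lipschitz. A mapping $h$ is *strongly pseudocontractive* with constant $k\in(0,1)$ if $\langle h(x)-h(y),J(x-y)\rangle\le k\|x-y\|^2$ for all $x,y$.

Following Cai and Hu [6], an operator $A$ on $E$ is called *strongly positive* if, for some $\bar\gamma>0$,

$$\langle Ax,J(x)\rangle\ge\bar\gamma\|x\|^2,\qquad x\in E,\tag{1.1}$$

and

$$\|aI-bA\|=\sup_{\|x\|\le1}|\langle(aI-bA)x,J(x)\rangle|,\qquad a\in[0,1],\ b\in[-1,1].\tag{1.2}$$

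We use the term only in this sense. Examples are the self-adjoint operators on a Hilbert space, and the diagonal operators on $\ell_p$ ($1<p<\infty$), that satisfy (1.1).

In 2000, Moudafi [19] studied the viscosity algorithms

$$x_t=tf(x_t)+(1-t)Tx_t,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n\tag{1.3}$$

in Hilbert spaces, with $T$ nonexpansive and $f$ a contraction. Xu [22] extended them to uniformly smooth spaces. In 2006, Marino and Xu [18] introduced, in Hilbert spaces, the *general iterative algorithms*

$$x_t=t\gamma h(x_t)+(I-tA)Tx_t,\qquad x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nA)Tx_n.\tag{1.4}$$

Their purpose is to find $p\in Fix(T)$ with

$$\langle(A-\gamma h)p,J(p-q)\rangle\le0,\qquad q\in Fix(T).\tag{1.5}$$

Banach space versions followed in [6, 21].

In 2017, Jung [14] considered (1.4) on a closed subspace $C$ of a reflexive space with a uniformly Gâteaux differentiable norm. There $Fix(T)\ne\emptyset$, $A$ is strongly positive on $C$, and $h$ is continuous, bounded and strongly pseudocontractive with $0<\gamma k<\bar\gamma$. Assuming strict convexity or a fixed point property, he proved that $x_t$ converges strongly to the solution of (1.5), and he stated corresponding theorems for explicit algorithms.

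In this paper we ask how far such theorems can go beyond (1.3) in a given space. We prove the following for a residual set of equivalent norms on any separable Banach space.

- Every strongly positive operator is a multiple of $I$. Hence (1.4) is (1.3) in different notation.
- If the space is reflexive and of dimension at least three, every nonexpansive self-mapping $T\ne I$ of the space has its fixed points on a line. Hence (1.5) is a problem in one real variable.

If the space is superreflexive, the same holds on all closed subspaces $C$ simultaneously, with $\dim C\ge3$ in the second statement. So on these spaces no strengthening of the theorems of [14] that retains (1.2) can reach a new algorithm of the form (1.4). Uniform convexity, uniform smoothness and closeness to a Hilbert space do not prevent this (Example 3.7). Remark 3.9 shows that (1.2) can be deleted from the implicit theorem.

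Both statements come from Theorem 3.3: for a typical norm on a separable space, *every operator that is not a multiple of $I$ has strictly smaller norm on some closed hyperplane*, and a dual assertion holds as well.

The closest earlier results that we know are the following. Bellenot [2] renormed every separable space so that its only surjective linear isometries are $\pm I$, and Jarosz [13] removed separability. Bohnenblust [4] found finite-dimensional spaces in which the only norm-one projection of rank at least two is $I$. Bosznay and Garay [5] showed that this is typical in finite dimensions. Enflo [9] constructed a space with a plane that lies in no finite-dimensional subspace complemented with constant close to $1$.

Theorem 3.3 contains Bellenot's theorem and extends the typical absence of norm-one projections to all separable spaces. It excludes every non-scalar operator of norm one that is isometric on even one plane. In the superreflexive case it also shows that no two distinct closed subspaces of dimension at least two are isometric.

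Several ideas are borrowed. The category method for norms follows [10], and the passage from $\|I+S\|=1+\|S\|$ to eigenvectors is modelled on [1]. Averaging a retraction over a subspace is due to Lindenstrauss [16]. In finite dimensions, the link between fixed point sets and norm-one projections goes back to Gruber [12] and Davis and Enflo [7].

## 2. Preliminaries and lemmas

For a seminorm $N$ put

$$\Delta_N(w,v)=N(w+v)+N(w-v)-2N(w).$$

This quantity lies between $0$ and $2N(v)$, is $4$-Lipschitz in $w$, and is additive in $N$. By convexity, $\Delta_N(w,tv)/t$ is nondecreasing in $t>0$. For a norm $N$, nonempty bounded sets $Z,U$ and a functional $\varphi$, put

$$\sigma_N(Z,t)=\sup\{\Delta_N(w,tz):N(w)=1,\ z\in Z\},$$

$$\iota_N(\varphi,U,t)=\inf\{\Delta_N(w,tu):N(w)=1,\ \varphi(w)=0,\ u\in U\}.$$

We identify a point with the corresponding singleton, and omit $N$ when it is clear.

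The norm is *uniformly Gâteaux differentiable* if and only if $\sigma(z,t)=o(t)$ as $t\to0$ for every $z$. It suffices to check this for a dense set of $z$. With $B$ the unit ball, the norm is *uniformly smooth* if $\sigma(B,t)=o(t)$, and *$q$-uniformly smooth* if $\sigma(B,t)=O(t^q)$. A space is uniformly convex exactly when its dual is uniformly smooth, and it is strictly convex if its dual is smooth. A space is *superreflexive* if it has an equivalent uniformly convex norm, and then its dual is superreflexive too. See [8] for these facts.

Let $\mathcal N(X)$ be the set of equivalent norms on a Banach space $X$, with the complete metric

$$d(N,N')=\sup_{x\ne0}\Big|\log\frac{N(x)}{N'(x)}\Big|.$$

A subset is *residual* if it contains a dense $G_\delta$ set. Passing to the dual norm maps $\mathcal N(X)$ isometrically onto the set of equivalent norms on $X^*$ with weak* compact unit ball.

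**Lemma 2.1** ([8, 10]). *If $X$ is superreflexive, the uniformly smooth norms are dense in $\mathcal N(X)$.*

**Lemma 2.2** (Šmulian). *Let $E$ have a uniformly Gâteaux differentiable norm. If $g_n,g_n'$ lie in the unit ball of $E^*$ and $\|g_n+g_n'\|\to2$, then $g_n-g_n'\to0$ in the weak\* topology.*

*Proof.* Choose unit vectors $w_n$ with $(g_n+g_n')(w_n)\to2$. For $z\in E$ and $t>0$,

$$t(g_n-g_n')(z)=g_n(w_n+tz)+g_n'(w_n-tz)-(g_n+g_n')(w_n)\le\sigma(z,t)+o(1).$$

Let $n\to\infty$, divide by $t$, let $t\to0$, and repeat with $-z$. $\square$

The next lemma is classical (compare [20]). The existence of $Qx$ is the case $A=I$, $\gamma=1$, $h\equiv x$ of [14, Theorem 3.3].

**Lemma 2.3.** *Let $E$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Let $T:E\to E$ be nonexpansive with $K=Fix(T)\ne\emptyset$. Then $K$ is closed and convex, and there is a nonexpansive retraction $Q$ of $E$ onto $K$ such that*

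$$\langle x-Qx,J(v-Qx)\rangle\le0,\qquad x\in E,\ v\in K.\tag{2.1}$$

**Lemma 2.4.** *Let $E$ be separable and reflexive, let $R:E\to E$ be Lipschitz, and let $L$ be a finite-dimensional subspace. For a dense set of $a\in E$, the mapping $R$ is Gâteaux differentiable at $a+l$ for Lebesgue-almost every $l\in L$.*

*Proof.* The points where $R$ is not Gâteaux differentiable form a Borel set $\Omega$, all of whose translates are null for every nondegenerate Gaussian measure $\nu$ [3, Chapter 6]. Thus $\int_L\nu(\Omega-l)\,dl=0$. By Fubini's theorem, $\nu$-almost every $a$ has the required property. Since $\nu$ has full support, these points are dense. $\square$

**Lemma 2.5.** *If a smooth space $E$ carries a strongly positive operator $A$ that is not a multiple of $I$, then it carries an operator $S$ with*

$$\|S\|=1,\qquad\|I+S\|=\|I-S\|=2.\tag{2.2}$$

*Proof.* Let $m$ and $M$ be the infimum and supremum of $\langle Ax,J(x)\rangle$ on the unit sphere. Put $c=(M+m)/2>0$ and $r=(M-m)/2$. Taking $b=1/(1+c)$ and $a=cb$ in (1.2) gives $\|A-cI\|=r$. Hence $r>0$, and $S=(A-cI)/r$ has norm one. On the unit sphere, $\langle Sx,J(x)\rangle$ has supremum $1$ and infimum $-1$. This gives (2.2). $\square$

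## 3. Main results

We fix the following notation for this section:

- $X$ is a separable Banach space of dimension at least two;
- $(Y,Y')$ is either $(X,X^*)$ or $(X^*,X)$, and elements of $Y'$ are regarded as functionals on $Y$;
- for $N\in\mathcal N(X)$, the norm induced on $Y$ is also written $N$;
- $D\subset X$ is countable and norm dense, and $D^*\subset X^*$ is countable and weak* dense (norm dense if $X$ is reflexive).

We say that a pair $(z,u)\in Y\times Y$ is *separated* by $\varphi\in Y'$ if

$$\iota(\varphi,u,t)>\sigma(z,t)\quad\text{for some }t>0.\tag{3.1}$$

This means that, at scale $t$, the unit sphere bends more in the direction $u$ at every point of $\ker\varphi$ than it bends anywhere in the direction $z$. The property is unchanged when $z$ and $u$ are multiplied by the same positive number.

**Proposition 3.1.** *Let $C$ be a closed subspace of $Y$, and let $S:C\to Y$ have norm one. If $(z,Sz)$ is separated by $\varphi$ for some $z\in C$, then the restriction of $S$ to $\ker(\varphi\circ S)$ has norm less than one.*

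*Proof.* Otherwise there are unit vectors $x_n\in C$ with $\varphi(Sx_n)=0$ and $\delta_n:=1-\|Sx_n\|\to0$. Put $w_n=Sx_n/\|Sx_n\|$. Since $\|Sx_n\pm tSz\|\le\|x_n\pm tz\|$, for every $t>0$ we have

$$\iota(\varphi,Sz,t)\le\Delta(w_n,tSz)\le\Delta(Sx_n,tSz)+4\delta_n\le\Delta(x_n,tz)+6\delta_n\le\sigma(z,t)+6\delta_n.$$

Letting $n\to\infty$ contradicts (3.1). $\square$

**Proposition 3.2.** *Let $Z\subset Y$ be a single point or, if $X$ is superreflexive, any nonempty bounded set. For all $N$ in a residual subset of $\mathcal N(X)$:*

(a) *$\sigma_N(Z,t)=o(t)$ as $t\to0$;*

(b) *every linearly independent pair $(z,u)\in Z\times Y$ is separated by some element of $Y'$.*

*Proof.* **Step 1.** The quantities $\sigma_N$ and $\iota_N$ are continuous in $N$. Indeed, let $d(N,N')\le\log(1+\eta)$ with $\eta\le1$. The mapping $w\mapsto w'=w/N'(w)$ is a bijection between the two unit spheres, and it preserves membership of every subspace. Also $N(w-w')\le\eta$, so

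$$|\Delta_N(w,v)-\Delta_{N'}(w',v)|\le\eta\,(12+2N(v)).$$

**Step 2.** The norms satisfying (a) form a dense $G_\delta$ set. By monotonicity, (a) says that for each $m\in\mathbb N$ there is $t>0$ with $\sigma_N(Z,t)<t/m$. By Step 1 this is a $G_\delta$ condition.

If $X$ is superreflexive, density follows from Lemma 2.1 applied to $Y$. If $Z=\{z\}$, take any $N$ and, for $a>0$, define

$$N_a(w)=\min_{s\in\mathbb R}\big(N(w-sz)^2+s^2/a\big)^{1/2},\qquad w\in Y.$$

This is a norm, and $N_a\le N\le(1+aN(z)^2)^{1/2}N_a$. Its unit ball is $\{v+sz:N(v)^2+s^2/a\le1\}$, which is weak* compact when $Y=X^*$. So $N_a$ comes from an element of $\mathcal N(X)$, and $N_a\to N$ as $a\to0$.

If $s$ is the minimizer for $w$, then using $s\pm t$ for $w\pm tz$ gives

$$N_a(w+tz)^2+N_a(w-tz)^2\le2N_a(w)^2+2t^2/a.$$

Hence $\sigma_{N_a}(z,t)\le2(1+t^2/a)^{1/2}-2\le t^2/a$, and $N_a$ satisfies (a).

**Step 3.** We prove (b). Let $|\cdot|$ be the original norm of $Y$. Let $\varphi$ range over whichever of $D$ and $D^*$ lies in $Y'$, and let $m\in\mathbb N$. Put

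$$Z_\varphi=\{z\in Z:|\varphi(z)|\le1\},\qquad U_{\varphi,m}=\{u\in Y:|u|\le m,\ |\varphi(u)|\ge2\}.$$

Whenever both sets are nonempty, let $O_{\varphi,m}$ be the set of $N$ such that

$$\iota_N(\varphi,U_{\varphi,m},t)>\sigma_N(Z_\varphi,t)\quad\text{for some }t>0.$$

This set is open by Step 1.

To see that it is dense, let $N_0$ satisfy (a), and put $N=N_0+a|\varphi(\cdot)|$ on $Y$. Here $a>0$ is arbitrarily small, and in particular $N\le2N_0$. When $Y=X^*$ this is again a dual norm, because $\varphi$ is weak* continuous.

If $N(w)=1$, then $1/2\le N_0(w)\le1$. By homogeneity and monotonicity, $\Delta_{N_0}(w,tz)\le\sigma_{N_0}(Z,2t)$ for $z\in Z$. Therefore

$$\sigma_N(Z_\varphi,t)\le\sigma_{N_0}(Z,2t)+2at=2at+o(t).$$

On the other hand, if $\varphi(w)=0$ and $u\in U_{\varphi,m}$, then

$$\Delta_N(w,tu)\ge2at|\varphi(u)|\ge4at.$$

So $N\in O_{\varphi,m}$, and density follows from Step 2.

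Finally, let $N$ lie in all of the countably many sets $O_{\varphi,m}$, and let $(z,u)\in Z\times Y$ be linearly independent. The conditions $|\varphi(z)|<1$ and $|\varphi(u)|>2$ define a nonempty subset of $Y'$ that is open in the topology of pointwise convergence on $Y$. It therefore contains one of our functionals $\varphi$. Taking $m\ge|u|$ gives (3.1). $\square$

Call an operator *scalar* if it is a multiple of $I$. We consider two properties of a Banach space $E$.

**(R)** For every non-scalar operator $S$ on $E$, there is a closed hyperplane $H\subset E$ with $\|S|_H\|<\|S\|$.

**(R\*)** For every non-scalar operator $S$ on $E$, there is $x\in E$ with $\|S^*|_{x^\perp}\|<\|S\|$, where $x^\perp=\{g\in E^*:g(x)=0\}$.

Every plane meets every hyperplane nontrivially. So under (R), an operator of norm one that is isometric on some plane is $\pm I$.

**Theorem 3.3.** *Let $X$ be a separable Banach space of dimension at least two. There is a residual set $\mathcal G\subset\mathcal N(X)$ such that, for $N\in\mathcal G$, the space $E=(X,N)$ has the following properties.*

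(a) *Its norm is uniformly Gâteaux differentiable, and it satisfies* (R) *and* (R\*).

(b) *If $X$ is reflexive, then $E$ is strictly convex.*

(c) *If $X$ is superreflexive, then $E$ is uniformly convex and uniformly smooth. In this case, if $C$ is any closed subspace and $S:C\to E$ is an operator that is not a multiple of the inclusion, then $\|S|_H\|<\|S\|$ for some closed hyperplane $H$ of $C$. In particular, every closed subspace satisfies* (R).

*Proof.* Apply Proposition 3.2 to each point of $D$ with $Y=X$, and to each point of $D^*$ with $Y=X^*$. If $X$ is superreflexive, apply it also to the unit balls of $X$ and $X^*$. Let $\mathcal G$ be the intersection of these countably many residual sets. All the assertions about smoothness and convexity follow from Proposition 3.2(a).

We use the elementary fact that a linear mapping $S$ for which $z$ and $Sz$ are always linearly dependent is a multiple of the inclusion.

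Let $S$ be a non-scalar operator on $E$, normalized so that $\|S\|=1$. The set of $z$ for which $z,Sz$ are independent is nonempty and open, so it meets $D$. Propositions 3.2(b) and 3.1 give $\varphi\in E^*$ such that $S$ has norm less than one on $\ker(\varphi\circ S)$. This kernel is then a proper subspace, hence a hyperplane, and (R) holds.

Similarly, the set of $g\in E^*$ for which $g,S^*g$ are independent is nonempty. It is weak* open, since independence means that $g(x)g(Sy)\ne g(y)g(Sx)$ for some $x,y\in E$. So it meets $D^*$. The same two propositions, with $Y=X^*$, give $x\in E$ such that $S^*$ has norm less than one on $(Sx)^\perp$. This is (R\*).

In case (c), every independent pair in $E$ is separated, by scaling. Normalize $S:C\to E$, choose $z\in C$ with $z,Sz$ independent, and apply Proposition 3.1. $\square$

We now turn to the operator $A$ in (1.4).

**Theorem 3.4.** *Let $E$ be a Banach space satisfying one of the following assumptions:*

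(H1) *$E$ has a uniformly Gâteaux differentiable norm and satisfies* (R\*);

(H2) *$E$ is smooth and uniformly convex and satisfies* (R).

*Then no operator on $E$ satisfies* (2.2), *and every strongly positive operator on $E$ is scalar.*

*Proof.* By Lemma 2.5 it suffices to exclude (2.2).

Assume (H1), and suppose that $S$ satisfies (2.2). Then $S$ is not scalar, so there is $x\ne0$ with

$$\|S^*|_{x^\perp}\|<1.\tag{3.2}$$

Choose unit vectors $g_n\in E^*$ with $\|g_n+S^*g_n\|\to2$. Then $\|S^*g_n\|\to1$, and $g_n-S^*g_n\to0$ weak* by Lemma 2.2. Any weak* cluster point $g$ of $\{g_n\}$ therefore satisfies $S^*g=g$.

If $g=0$, then along a subsequence $g_n(x)\to0$, so that $\operatorname{dist}(g_n,x^\perp)\to0$. Since $\|S^*g_n\|\to1$, this contradicts (3.2). Thus $g\ne0$.

The same argument for $-S$ gives $g'\ne0$ with $S^*g'=-g'$. On the plane spanned by $g$ and $g'$, the operator $S^*$ is an involution of norm at most one, hence an isometry. This plane contains a nonzero element of $x^\perp$, again contradicting (3.2).

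Under (H2), the space $E$ is reflexive and $E^*$ is uniformly smooth. Property (R) for $E$ is property (R\*) for $E^*$. Since (2.2) passes from $S$ to $S^*$, the first case applied to $E^*$ completes the proof. $\square$

Property (R) also constrains nonlinear mappings.

**Theorem 3.5.** *Let $E$ be a separable, reflexive and strictly convex Banach space with a uniformly Gâteaux differentiable norm. Assume that $\dim E\ge3$ and that $E$ satisfies* (R). *If $T:E\to E$ is nonexpansive and has three non-collinear fixed points, then $T=I$.*

*Proof.* Suppose that $K=Fix(T)\ne E$, and let $Q$ be the retraction of Lemma 2.3. For $u\in K$, let $\Gamma_u$ be the closure of $\bigcup_{t>0}(K-u)/t$. This is a closed convex cone. We divide the proof into four steps.

**Step 1.** We show that $\Gamma_u$ is a nonexpansive retract of $E$. The mappings

$$Q_t(z)=\frac{Q(u+tz)-u}{t},\qquad t>0,$$

are nonexpansive, fix $0$, and take values in $\Gamma_u$. Let $R(z)$ be the weak limit of $Q_t(z)$ along a fixed ultrafilter converging to $t=0$. Then $R$ is nonexpansive and takes values in $\Gamma_u$.

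If $z\in(K-u)/s$, then $Q_t(z)=z$ for $t\le s$, by convexity of $K$. So $R$ is the identity on a dense subset of $\Gamma_u$, and hence on $\Gamma_u$.

**Step 2.** We show that if $\Gamma_u$ contains a two-dimensional subspace $L$, then $\Gamma_u=E$. For $l\in L$ we have $R(l)=l$, and so $\|R(z+l)-l\|\le\|z\|$. Let $\mathfrak m$ be a translation-invariant mean on the abelian group $L$. By reflexivity, the formula

$$\langle\widetilde R(z),g\rangle=\mathfrak m_l\,\langle R(z+l)-l,g\rangle,\qquad g\in E^*,$$

defines a nonexpansive mapping $\widetilde R:E\to E$ with $\widetilde R(0)=0$. Its values lie in $\Gamma_u$, because $\Gamma_u$ is closed and convex and $\Gamma_u+L=\Gamma_u$. Invariance of the mean gives $\widetilde R(z+l)=\widetilde R(z)+l$ for $l\in L$.

Consequently, wherever the Gâteaux derivative of $\widetilde R$ exists, it has norm at most one and is the identity on $L$. By (R), it equals $I$.

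Fix $v\in E$. Apply Lemma 2.4 to the line $\mathbb Rv$ and integrate. We get $\widetilde R(a+v)-\widetilde R(a)=v$ for a dense set of $a$, and hence for all $a$. Thus $\widetilde R=I$ and $\Gamma_u=E$.

**Step 3.** We show that if $x\notin K$ and the Gâteaux derivative $Q'(x)$ exists, then its rank is at most one. Put $u=Qx$. By (2.1) and the norm-to-weak* continuity of $J$,

$$\langle x-u,J(y)\rangle\le0,\qquad y\in\Gamma_u.$$

Since $x-u\ne0$, it follows that $x-u\notin\Gamma_u$. By Step 2, $\Gamma_u$ contains no two-dimensional subspace. But $(Q(x+tv)-u)/t\in\Gamma_u$ for all $v\in E$ and $t>0$, so the range of $Q'(x)$ lies in $\Gamma_u$.

**Step 4.** We derive a contradiction. Choose a three-dimensional affine subspace $M$ containing three non-collinear points of $K$ and a point outside $K$. We claim that there are $u\in K\cap M$, a two-dimensional subspace $L$ and a vector $z$ such that

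$$(u+sz+L)\cap K=\emptyset\quad(s>0),\qquad\operatorname{dist}(u+l,K)=o(\|l\|)\quad(l\in L,\ l\to0).\tag{3.3}$$

If $K\cap M$ is two-dimensional, take $u$ in its relative interior, $L$ parallel to it, and $z$ parallel to $M$ but not in $L$. If $K\cap M$ is three-dimensional, its boundary in $M$ is nonempty and is locally the graph of a convex function. Take for $u$ a point of differentiability of this graph, for $u+L$ the tangent plane, and for $z$ an outward direction in $M$. This proves the claim.

Let $P$ be a bounded linear projection of $E$ onto $L$, and put $B_r=\{l\in L:\|l\|\le r\}$. By (3.3) we can choose first $r>0$ and then $s>0$ so small that $a=u+sz$ satisfies

$$0<\operatorname{dist}(a+l,K)<\frac{r}{4\|P\|},\qquad l\in B_r.\tag{3.4}$$

Since $B_r$ is compact, (3.4) persists under small changes of $a$. By Lemma 2.4 we may therefore assume that $Q$ is Gâteaux differentiable at almost every point of $a+L$.

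Define $\psi:B_r\to L$ by $\psi(l)=P(Q(a+l)-a)$. This mapping is Lipschitz, and by Step 3 its Jacobian vanishes almost everywhere. By the area formula, $\psi(B_r)$ has measure zero in $L$.

On the other hand, $\|Qx-x\|\le2\operatorname{dist}(x,K)$ for all $x$, so (3.4) gives $\|\psi(l)-l\|\le r/2$. For each $y\in B_{r/2}$, the mapping $l\mapsto y+l-\psi(l)$ sends $B_r$ into itself. By Brouwer's theorem it has a fixed point, so $y\in\psi(B_r)$. Thus $\psi(B_r)\supset B_{r/2}$, a contradiction. $\square$

Combining Theorems 3.3–3.5 gives the results announced in the introduction.

**Corollary 3.6.** *Let $X$ be a separable Banach space of dimension at least two, and let $E=(X,N)$ with $N$ in the residual set $\mathcal G$. Let $C=E$ or, if $X$ is superreflexive, let $C$ be any nonzero closed subspace of $E$.*

(a) *Every strongly positive operator on $C$ has the form $A=\lambda I$ with $\lambda\ge\bar\gamma$. The algorithms* (1.4) *are then the algorithms* (1.3) *with $f=\gamma h/\lambda$ and parameters $\lambda t$ and $\lambda\alpha_n$.*

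(b) *Suppose that $X$ is reflexive and $\dim C\ge3$. If $T:C\to C$ is nonexpansive, $T\ne I$ and $Fix(T)\ne\emptyset$, then*

$$Fix(T)=\{p_0+se:s\in\Lambda\}$$

*for some $p_0\in C$, unit vector $e\in C$ and closed interval $\Lambda$, possibly degenerate or unbounded. Problem* (1.5) *then asks for $s\in\Lambda$ such that*

$$(s-s')\,\langle(A-\gamma h)(p_0+se),J(e)\rangle\le0,\qquad s'\in\Lambda.$$

On a Hilbert space, a norm of this kind can be written down.

**Example 3.7.** Let $|\cdot|$ and $(\cdot,\cdot)$ be the usual norm and inner product of $\ell_2$. Let $\{e_j\}_{j\ge2}$ be dense in the unit sphere, and let $0<\varepsilon\le1$. Put $\tau_j=2^{-j^3}$, $b_j=2^{j^2}$ and $a_j=\varepsilon b_j\tau_j$, and define

$$\|x\|=|x|+\sum_{j\ge2}a_jN_j(x),\qquad N_j(x)=\sqrt{(x,e_j)^2+\tau_j^2|x|^2}.$$

*Then $|x|\le\|x\|\le(1+\varepsilon)|x|$. The norm is uniformly convex, and it is $q$-uniformly smooth for every $1<q<2$. The conclusions of Theorem 3.3(c) and Corollary 3.6 hold for all its nonzero closed subspaces, with $\dim C\ge3$ in Corollary 3.6(b).*

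*Proof.* The bounds follow from $N_j\le2|\cdot|$ and $\sum b_j\tau_j<1/2$. In particular, $1/2\le|w|\le1$ whenever $\|w\|=1$.

Let $\|x\|=\|y\|=1$, and put $\hat x=x/|x|$ and $\hat y=y/|y|$. Then $\|x-y\|\le4|\hat x-\hat y|$, and

$$2-\|x+y\|\ge|x|+|y|-|x+y|=\frac{|x||y|\,|\hat x-\hat y|^2}{|x|+|y|+|x+y|}\ge\frac{|\hat x-\hat y|^2}{16}.$$

This proves uniform convexity.

Every Hilbertian norm $N$ satisfies $\Delta_N(w,v)\le N(v)^2/N(w)$. Hence, for $\|w\|=1$,

$$\Delta_{|\cdot|}(w,v)\le2|v|^2,\qquad\Delta_{N_i}(w,v)\le\min\{4|v|,\ 8|v|^2/\tau_i\}\le8|v|^q\tau_i^{1-q}.\tag{3.5}$$

Since $\sum b_i\tau_i^{2-q}<\infty$ for $q<2$, the norm is $q$-uniformly smooth.

It remains to show that every independent pair $(z,u)$ is separated. Put $t_j=j\tau_j$. Use the quadratic bound in (3.5) for $i<j$, the linear bound for $i>j$, and $\Delta_{N_j}(w,v)\le2N_j(v)$ for $i=j$. This gives

$$\frac{\sigma(z,t_j)}{a_jt_j}\le2N_j(z)+\frac{j|z|^2}{b_j}\Big(\frac2\varepsilon+8\sum_{i<j}b_i\Big)+\frac{4|z|}{a_j}\sum_{i>j}a_i=2|(z,e_j)|+o(1)$$

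as $j\to\infty$. If $\|w\|=1$ and $(w,e_j)=0$, then $N_j(w)\le\tau_j$, while $N_j(w\pm t_ju)\ge t_j|(u,e_j)|$. Hence

$$\frac{\iota((\cdot,e_j),u,t_j)}{a_jt_j}\ge2|(u,e_j)|-\frac2j.$$

Choose $e$ with $|e|=1$, $(z,e)=0$ and $(u,e)\ne0$. Along a subsequence with $e_j\to e$, the last two estimates give (3.1) for large $j$.

Proposition 3.1 now yields the hyperplane assertion of Theorem 3.3(c). Theorems 3.4 and 3.5 therefore apply to the closed subspaces. $\square$

**Remark 3.8.** Corollary 3.6(b) is sharp in three respects.

1. Every closed interval on a line is a fixed point set in every smooth space. Take $Tx=p_0+\pi_\Lambda(\langle x-p_0,J(e)\rangle)e$, where $\pi_\Lambda$ is the nearest point mapping of $\mathbb R$ onto $\Lambda$.
2. In dimension two, every nonempty closed convex set is a nonexpansive retract [15].
3. In a nonseparable reflexive space with any equivalent norm, every separable subspace lies in the range of a norm-one projection with separable range [17]. So both (R) and the conclusion of Theorem 3.5 fail there.

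We do not know whether Corollary 3.6(a) extends to nonseparable spaces, or whether a norm on $\ell_2$ with the properties of Example 3.7 can be $2$-uniformly smooth.

**Remark 3.9.** The obstruction in Corollary 3.6(a) comes from (1.2), and this condition can be deleted from the implicit theorems of [14]. The argument is elementary, and we claim no novelty for it.

Keep the other hypotheses of those theorems, with "bounded" meaning bounded on bounded sets, but let $A$ satisfy only (1.1). Then $\|(I+tA)y\|\ge(1+t\bar\gamma)\|y\|$ for $t>0$. Taking $y=(I-tA)x$ gives

$$\|I-tA\|\le\frac{1+t^2\|A\|^2}{1+t\bar\gamma}.$$

Fix $\gamma'\in(\gamma k,\bar\gamma)$ and put $\mu=\gamma'-\gamma k$. For small $t$ we have $\|I-tA\|\le1-t\gamma'$. So $G_t=I-t\gamma h-(I-tA)T$ satisfies

$$\langle G_tx-G_ty,J(x-y)\rangle\ge t\mu\|x-y\|^2,$$

and it has a unique zero $x_t$ by [11].

Put $F=A-\gamma h$. For small $\theta>0$, the mapping $f=I-\theta F$ is strongly pseudocontractive. The path (1.3) for this $f$ is a reparametrization of the path $y_t$ defined by $(I-T)y_t+tFy_t=0$. By the case $A=I$ of [14, Theorems 3.2 and 3.3], $y_t$ converges to the solution $p$ of (1.5). Since $G_ty_t=t^2AFy_t$, we obtain

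$$\|x_t-y_t\|\le t\|AFy_t\|/\mu\to0.$$

Thus $x_t\to p$. The operators satisfying (1.1) for some $\bar\gamma>0$ form a nonempty open set. In the spaces of Corollary 3.6, adding (1.2) reduces this set to a single ray.

## References

[1] Y. A. Abramovich, C. D. Aliprantis and O. Burkinshaw, *The Daugavet equation in uniformly convex Banach spaces*, J. Funct. Anal. 97 (1991), 215–230.

[2] S. F. Bellenot, *Banach spaces with trivial isometries*, Israel J. Math. 56 (1986), 89–96.

[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., Providence, 2000.

[4] F. Bohnenblust, *Subspaces of $l_{p,n}$ spaces*, Amer. J. Math. 63 (1941), 64–72.

[5] A. P. Bosznay and B. M. Garay, *On norms of projections*, Acta Sci. Math. (Szeged) 50 (1986), 87–92.

[6] G. Cai and C. S. Hu, *Strong convergence theorems of a general iterative process for a finite family of $\lambda_i$-strict pseudo-contractions in $q$-uniformly smooth Banach spaces*, Comput. Math. Appl. 59 (2010), 149–160.

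[7] W. Davis and P. Enflo, *Contractive projections on $\ell_p$ spaces*, in: Analysis at Urbana I, London Math. Soc. Lecture Note Ser. 137, Cambridge Univ. Press, 1989, 151–161.

[8] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[9] P. Enflo, *A Banach space with basis constant $>1$*, Ark. Mat. 11 (1973), 103–107.

[10] M. Fabian, L. Zajíček and V. Zizler, *On residuality of the set of rotund norms on a Banach space*, Math. Ann. 258 (1982), 349–351.

[11] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. 13 (1974), 365–374.

[12] P. M. Gruber, *Fixpunktmengen von Kontraktionen in endlichdimensionalen normierten Räumen*, Geom. Dedicata 4 (1975), 179–198.

[13] K. Jarosz, *Any Banach space has an equivalent norm with trivial isometries*, Israel J. Math. 64 (1988), 49–56.

[14] J. S. Jung, *Strong convergence of general iterative algorithms for nonexpansive mappings in Banach spaces*, J. Korean Math. Soc. 54 (2017), 1031–1047.

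[15] L. A. Karlovitz, *The construction and application of contractive retractions in 2-dimensional normed linear spaces*, Indiana Univ. Math. J. 22 (1972), 473–481.

[16] J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J. 11 (1964), 263–287.

[17] J. Lindenstrauss, *On nonseparable reflexive Banach spaces*, Bull. Amer. Math. Soc. 72 (1966), 967–970.

[18] G. Marino and H. K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 318 (2006), 43–52.

[19] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), 46–55.

[20] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. 75 (1980), 287–292.

[21] R. Wangkeeree, N. Petrot and R. Wangkeeree, *The general iterative methods for nonexpansive mappings in Banach spaces*, J. Global Optim. 51 (2011), 27–46.

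[22] H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. 298 (2004), 279–291.
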